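\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{\LARGE Robustly Fast Consensus with Asymmetric Weights Requires an Expander or a Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when asymmetric weights can give distributed consensus a convergence rate that is independent of the size of the network and survives small errors in the agents' gains. The main result is a dimension-free Cheeger-type inequality for the eigenvalues of an arbitrary irreducible stochastic matrix. If the rate is at least $r$ for all gains in a fixed interval, then every set of stationary mass $\beta\le1/2$ has conductance at least a constant times $r/\log(1/\beta)$. This is optimal, and without gain errors it is known to fail by a power of the number of agents. It follows that a robust size-independent rate requires either a weighted expander inside the graph or an agent whose influence stays bounded away from zero. On planar graphs and on geometric graphs of bounded density, we characterize such rates by one Perron eigenvalue of a grounded Laplacian. We also show that the consensus value is then determined, up to an exponentially small error, by the agents near a single leader.
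\end{abstract}

\section{Introduction}
In a linear consensus protocol, every agent repeatedly replaces its state by a weighted mean of the states in its neighborhood. The usual figure of merit is the convergence rate, that is, the gap between $1$ and the moduli of the other eigenvalues of the weight matrix. The best symmetric weights can be found by convex optimization~\cite{XB,BDX}. On a $D$-dimensional square lattice with $N$ agents, however, their rate is $O(N^{-2/D})$~\cite{LZ}. Symmetric weights have a size-independent rate only on expanders; see~\cite{TMS} for a discussion.

Hao and Barooah~\cite{HB} showed that a constant bias along each axis makes the rate on a lattice independent of $N$. They proposed an angle-based version of this design for other graphs drawn in the plane, and left two questions open. On which graphs is the rate size-independent? What is the resulting consensus value? Both are instances of a more basic question: what can asymmetric weights achieve on a given graph, and at what price?

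For reversible weights, upper bounds on the rate come from Cheeger's inequality, by which a bottleneck forces a slow eigenvalue~\cite{SJ}. Whether this survives without reversibility was asked in~\cite{MT} and studied by Mehta and Schulman~\cite{MS}, whose work is the closest to ours. They proved an inequality that loses a factor of $N$, and they constructed matrices for which a factor of $\sqrt N$ is really lost. The general bound on mixing time in terms of the eigenvalue gap also loses a factor of $N$~\cite{Jer}. Much of the non-reversible theory therefore replaces eigenvalues by singular values~\cite{Fill,Cha,EL}, or works directly with mixing times~\cite{CLP}. This gives no upper bound on the convergence rate. Random perturbations are known to regularize non-normal spectra (see~\cite{SSZ} and its references), but those perturbations do not respect the graph, and the bounds depend on $N$. For deciding whether a rate can be size-independent, even a logarithmic dependence on $N$ is a real loss.

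In this paper, we show that the loss disappears entirely if the rate is required to be robust. Each agent may scale its update by an unknown gain in $[1-\delta,1]$, and $R_\delta$ denotes the worst resulting rate. This requirement costs only a factor $1-\delta$ for reversible weights, which include the lattice design of~\cite{HB}. We prove that a bottleneck forces $R_\delta$ to be small, for all weights on all graphs, with constants that do not depend on $N$. One consequence is that reversible weights achieve a rate of order $R_\delta^2$ with almost the same consensus value.

We next turn to planar and geometric graphs, and answer both questions of~\cite{HB} for the robust rate and for every weight design. The robust rate is size-independent if and only if the network has a leader, in the sense that grounding one agent gives a size-independent stability margin. The influence of the other agents on the consensus value then decays exponentially with their distance from the leader.

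Section~\ref{sec:stat} sets up the problem. Section~\ref{sec:general} contains the results for arbitrary graphs, and Section~\ref{sec:geo} those for planar and geometric graphs. Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Problem statement}\label{sec:stat}
Let $\G$ be a connected undirected graph on the nodes $1,\dots,N$, with $N\ge2$ and graph distance $d$. A \emph{weight matrix} on $\G$ is an irreducible stochastic matrix $W$ such that $W_{ij}=0$ whenever $i\ne j$ are not adjacent. Its Laplacian is $L=I-W$, and its left Perron vector is the probability vector $\pi$ with $\pi W=\pi$. The convergence rate of the protocol $x(k+1)=Wx(k)$ is
\begin{align*}
R(W)=1-\max\{|\lambda|:\lambda\text{ is an eigenvalue of }W,\ \lambda\neq1\}.
\end{align*}
If $R(W)>0$, all states converge to $\bar x=\sum_i\pi_ix_i(0)$. We therefore call $\pi_i$ the \emph{influence} of agent $i$, and write $\pi_{\max}$ and $\pi_{\min}$ for its extreme values. The weights are \emph{reversible} if $\pi_iW_{ij}=\pi_jW_{ji}$ for all $i,j$.

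If agent $i$ applies its correction with gain $\gamma_i$, the update law becomes
\begin{align*}
x_i(k+1)=x_i(k)+\gamma_i\sum_jW_{ij}\big(x_j(k)-x_i(k)\big),
\end{align*}
whose matrix is $W_\gamma=I-\diag(\gamma)L$.

\begin{definition}
For $0<\delta\le1/2$, the \emph{robust rate} of $W$ is
\begin{align*}
R_\delta=R_\delta(W)=\min\{R(W_\gamma):\gamma\in[1-\delta,1]^N\}.
\end{align*}
\end{definition}

For reversible weights, the min-max principle shows that the gains multiply each ordered eigenvalue of $L$ by a number in $[1-\delta,1]$. In that case
\begin{align}\label{eq:rev}
(1-\delta)R(W)\le R_\delta(W)\le R(W).
\end{align}

For $f\in\C^N$ we write $\pi(f)=\sum_i\pi_if_i$. Products of vectors are taken entrywise, and scalars are identified with constant vectors. We use
\begin{align*}
\langle f,g\rangle=\pi(f\bar g),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\pi(|f|),\qquad\|f\|_\infty=\max_i|f_i|.
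\end{align*}
A stochastic matrix that preserves $\pi$ is a contraction in all three norms. The Dirichlet form is
\begin{align*}
\En(f)=\re\langle Lf,f\rangle=\tfrac12\sum_{i,j}\pi_iW_{ij}|f_i-f_j|^2 .
\end{align*}
A set of nodes $A$ has mass $\pi(A)=\sum_{i\in A}\pi_i$. Its outflow and conductance are
\begin{align*}
Q(A)=\sum_{i\in A,\,j\notin A}\pi_iW_{ij},\qquad \Phi(A)=\frac{Q(A)}{\pi(A)}.
\end{align*}
Stationarity gives $Q(A)=Q(A^c)$. Let $\Phi=\min\{\Phi(A):0<\pi(A)\le1/2\}$. The letters $c,C,C_1$ and the symbol $O(\cdot)$ refer to positive absolute constants.

The next theorem collects the known relations between conductance and eigenvalues.

\begin{theorem}[\cite{SJ,Fie,MS}]\label{thm:known}
Let $\lambda_2$ be an eigenvalue of $W$ of largest real part among those different from $1$. Then
\begin{align*}
\frac{\Phi^2}{2}\le1-\re\lambda_2\le30\Big(N+\log\frac1{\pi_{\min}}\Big)\Phi .
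\end{align*}
For reversible $W$, the right side can be replaced by $2\Phi$. On the other hand, for arbitrarily large $N$ there are doubly stochastic matrices with $R(W)=1$ and $\Phi\le N^{-1/2}$.
\end{theorem}

The nominal rate thus says little about the structure of a network. Our problem is to find what the robust rate says. All upper bounds on $R_\delta$ below are trivial if $R_\delta=0$, so we assume $R_\delta>0$ in them and set
\begin{align*}
K=\frac{24}{\delta^2R_\delta}.
\end{align*}

\section{Fast consensus on arbitrary graphs}\label{sec:general}
\subsection{A dimension-free Cheeger inequality}
We begin with two technical results. The first converts robustness to real gains into a constraint on all complex diagonal perturbations of the Laplacian.

\begin{lemma}\label{lem:diag}
If $g\in\C^N$ and $L-\diag(g)$ is singular, then $|\pi(g)|\le K\|g\|_\infty^2$.
\end{lemma}

The second says that a slowly changing state vector loses energy much more slowly than it changes.

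\begin{lemma}\label{lem:energy}
If $v\in\C^N$ satisfies $\|Lv\|_\infty\le1$ and $\|Lv\|_1\le\beta$, where $0<\beta\le1$, then
\begin{align*}
\En(v)\le C_1K\beta\log(2/\beta).
\end{align*}
\end{lemma}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every irreducible stochastic matrix $W$, every $\delta\in(0,1/2]$ and every set $A$ with $0<\pi(A)\le1/2$,
\begin{align}\label{eq:main}
\Phi(A)\ \ge\ \frac{c\,\delta^2R_\delta(W)}{\log(1/\pi(A))}.
\end{align}
\end{theorem}

\begin{remark}
No assumption is made on the degrees, on the sizes of the weights, or on $\pi$. For balanced cuts and fixed $\delta$, \eqref{eq:main} is the reversible inequality up to a constant.

The idea of the proof is as follows. A bottleneck produces a slowly changing vector. By Lemma~\ref{lem:energy}, this vector hardly decays on its own time scale, so it must oscillate. At the worst bottleneck, the amplitude of the oscillation is nearly the same at most nodes. A fixed point argument then turns the oscillation into an exact null vector of $L-\diag(g)$, with $g$ close to a small imaginary constant. Lemma~\ref{lem:diag} rules this out.
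\end{remark}

\begin{remark}
If all $W_{ii}\ge1/2$, we obtain the two-sided estimate
\begin{align*}
\frac{\Phi^2}{16}\le R_\delta\le\frac{C}{\delta^2}\min_{0<\pi(A)\le1/2}\Phi(A)\log\frac1{\pi(A)} .
\end{align*}
For the left inequality, note that the Perron vector of $W_\gamma$ is proportional to $(\pi_i/\gamma_i)$, so $W_\gamma$ has conductance at least $\Phi/2$. Its eigenvalues satisfy $|\lambda|^2\le\re\lambda$ by Gerschgorin's theorem, and Theorem~\ref{thm:known} applies.
\end{remark}

\subsection{Comparison with reversible weights}
Once the Perron vector is prescribed, the design of reversible weights is a convex problem~\cite{BDX}. The next theorem limits what can be gained by leaving this class. It is an eigenvalue counterpart of the square-root limit on mixing times in~\cite{CLP}. By convention, a single node has rate $1$.

\begin{theorem}\label{thm:core}
Let $W$ be a weight matrix on $\G$ and let $0<\alpha\le1/4$. There are a set $U$ with $\pi(U)\ge1-\alpha$ and a reversible weight matrix $W'$ on the subgraph induced by $U$, with Perron vector $(\pi_i/\pi(U))_{i\in U}$, such that
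\begin{align*}
R(W')\ge c\Big(\frac{\delta^2R_\delta(W)}{\log(1/\alpha)}\Big)^2 .
\end{align*}
In particular, if $W$ is doubly stochastic, then $W'$ is symmetric and $|U|\ge(1-\alpha)N$.
\end{theorem}

We say that a sequence of graphs \emph{contains weighted expanders} if its members have subgraphs carrying reversible weights with $\inf R>0$ and $\pi_{\max}\to0$.

\begin{corollary}\label{cor:class}
Fix $\delta\in(0,1/2]$. A sequence of connected graphs admits weights with $\inf R_\delta>0$ and $\pi_{\max}\to0$ if and only if it contains weighted expanders.
\end{corollary}

\subsection{Sharpness}
The dependence of~\eqref{eq:main} on both $R_\delta$ and $\pi(A)$ is optimal. Take a cycle with nodes $0,1,\dots,n$ and let $p=2^{-n-5}$. Set $W_{01}=p$ and $W_{00}=1-p$. For $1\le i\le n$ set $W_{ii}=W_{i,i+1}=1/2$, where node $n+1$ is node $0$.

Let $T=\diag(1,2^n,2^{n-1},\dots,2)$. The Gerschgorin discs of rows $1,\dots,n$ of $T^{-1}W_\gamma T$ lie in $|\lambda|\le7/8$, and the disc of row $0$ lies within $1/16$ of $1$. Hence $R_\delta(W)\ge1/8$, and $R_\delta(I-aL)\ge a/8$ for $0<a\le1$. For the matrix $I-aL$, the set $A=\{1,\dots,n\}$ has conductance $a/(2n)$ and mass $2np/(1+2np)\in[p,1/2]$. Thus $\Phi(A)\log(1/\pi(A))\le20R_\delta$ for all $n$ and $a$.

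\section{Fast consensus on planar and geometric graphs}\label{sec:geo}
We call $\G$ a \emph{$(D,\kappa)$-geometric graph} if its nodes can be placed in $\mathbb R^D$ so that edges have length at most $1$ and each cube $z+[0,1)^D$, $z\in\mathbb Z^D$, contains at most $\kappa$ nodes. Lattices and their bounded perturbations are of this kind. Delaunay graphs in the plane are planar, and for planar graphs we need no bound on degrees or density.

\subsection{Rate and influence}
Both classes can be cut cheaply unless some node is heavy.

\begin{lemma}\label{lem:sep}
Let $\pi$ be a probability vector on the nodes. If $\G$ is planar, there is a set $Z$ with $\pi(Z)\le6\sqrt{\pi_{\max}}$ whose removal leaves components of mass at most $2/3$. If $\G$ is $(D,\kappa)$-geometric, the same holds with $\pi(Z)\le4D(\kappa\pi_{\max})^{1/D}$.
\end{lemma}

\begin{theorem}\label{thm:trade}
Every weight matrix on $\G$ satisfies
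\begin{align*}
R_\delta&\le C\delta^{-2}\sqrt{\pi_{\max}}&&\text{if $\G$ is planar},\\
R_\delta&\le C\delta^{-2}D\,(\kappa\pi_{\max})^{1/D}&&\text{if $\G$ is $(D,\kappa)$-geometric}.
\end{align*}
\end{theorem}

\begin{remark}
On a planar graph of any size, a robust rate $r$ forces some agent to have influence at least $c\delta^4r^2$. The lattice design of~\cite{HB} does not compute the average of the initial states. Theorem~\ref{thm:trade} shows that this is unavoidable: on a $D$-dimensional lattice, any weights that compute the average have $R_\delta\le C\delta^{-2}DN^{-1/D}$.
\end{remark}

\subsection{Characterization of size-independent rates}
Let $e_o$ be the coordinate vector of a node $o$. By the Perron--Frobenius theorem, the eigenvalue of smallest real part of $L+te_oe_o^T$ is real, has a positive eigenvector, and is nondecreasing in $t$. Denote it by $S_o(t)$.

\begin{definition}
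The \emph{leader margin} of $W$ is $S=S(W)=\max_oS_o(1)$. A node attaining the maximum is a \emph{leader}.
\end{definition}

Thus $S$ is the best stability margin of $\dot x=-Lx$ that can be obtained by tying one agent to a reference with unit gain. The next lemma holds on every graph.

\begin{lemma}\label{lem:leader}
We have $S\ge\delta^2R_\delta\,\pi_{\max}^2/96$. Moreover, if $o$ is a leader, then $\pi_o\ge S$ and
\begin{align}\label{eq:loc}
\pi\big(\{i:d(i,o)\ge\ell\}\big)\le S^{-1}(1-S)^\ell\qquad\text{for all }\ell\ge0 .
\end{align}
\end{lemma}

\begin{theorem}\label{thm:char}
Consider a family of weight matrices, each on a planar or a $(D,\kappa)$-geometric graph, with $D$ and $\kappa$ fixed. Suppose that all self-weights are at least some fixed $b>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $\delta\in(0,1/2]$, $R_\delta(W)$ is bounded away from $0$ over the family.
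\item[(ii)] $S(W)$ is bounded away from $0$ over the family.
\item[(iii)] There are $\theta,r>0$ with the following property. Let $W$ be in the family, let $\gamma(k)\in[1/2,1]^N$, and let $W(k)$ be stochastic matrices with $|W_{ij}(k)-W_{ij}|\le\theta W_{ij}$. Then every solution of
\begin{align*}
x(k+1)=x(k)-\diag(\gamma(k))\,(I-W(k))\,x(k)
\end{align*}
satisfies $\limsup_{k\to\infty}\max_{i,j}|x_i(k)-x_j(k)|^{1/k}\le1-r$.
\end{enumerate}
The bound on the self-weights is needed only for (ii)$\Rightarrow$(iii).
\end{theorem}

\begin{remark}
Condition (i) concerns the complex spectra of a continuum of non-normal matrices. Theorem~\ref{thm:char} reduces it to one real Perron eigenvalue. It also shows that robustness to small static gain errors implies robustness to time-varying errors in all the weights.

The consensus value is described by Lemma~\ref{lem:leader}. The leader contributes at least a fraction $S$ of it. Changing every initial state at distance at least $\ell$ from the leader by at most $1$ changes $\bar x$ by at most $S^{-1}(1-S)^\ell$, however large the network is.
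\end{remark}

\subsection{Examples}
The lattice weights of~\cite{HB} are reversible and have a size-independent rate. By~\eqref{eq:rev} they satisfy (i). With positive self-weights they therefore satisfy (iii), where the perturbed weights need not be reversible.

In the angle-based design of~\cite{HB} with asymmetry $a\in(0,1)$, the weight of a neighbor is proportional to $1+a$ for directions in the closed first quadrant, and to $1-a$ for the opposite directions. Let $v_0v_1\cdots v_\ell$, $\ell\ge2$, be a path whose steps all point into that quadrant. Call $\{v_1,\dots,v_\ell\}$ a \emph{dead end} if these nodes have no edges other than those of the path. If the graph has two disjoint dead ends of length $\ell$, then
\begin{align*}
S\le\Big(\frac{1-a}{1+a}\Big)^{\ell-2}.
\end{align*}
Indeed, one of them misses the leader. By the Perron--Frobenius theorem, $S$ is at most the smallest eigenvalue of the corresponding principal submatrix of $L$. This submatrix is self-adjoint for node weights $m_t$ with $m_{t+1}/m_t=(1+a)/(1-a)$ for $t\le\ell-2$, and the constant vector has Rayleigh quotient at most $m_1/m_{\ell-1}$. Two dead ends can be made by deleting $O(\ell)$ edges from a large lattice. Hence the design loses its robust size-independent rate after a number of deletions that may grow arbitrarily slowly with $N$.

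\section{Conclusions and future work}\label{sec:conc}
We proved an optimal, dimension-free Cheeger inequality for the convergence rate of arbitrary weights under gain uncertainty. It implies that asymmetry cannot spread influence over many agents at a robust size-independent rate, unless reversible weights can already do so. On planar and geometric graphs, such a rate is equivalent to the presence of a leader with a size-independent margin.

Our results concern the robust rate. By Theorem~\ref{thm:known}, robustness cannot be dropped from Theorem~\ref{thm:main}, and we have not characterized the nominal rate of the angle-based design. We also leave open the best dependence on $\delta$ and the sharpness of the exponents in Theorem~\ref{thm:trade}.

\appendix

\begin{proofof}{Lemma~\ref{lem:diag}}
The passage from real to complex parameters below is a form of the Bernstein--Walsh inequality; see~\cite{Kli}.

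The adjugate of $L$ is a positive multiple of $\one\pi$. After dividing by that multiple, we can therefore write $\det(L+\diag(m))$ as
\begin{align*}
p(m)=\pi(m)+p_2(m)+\dots+p_N(m),\qquad m\in\C^N,
\end{align*}
where $p_k$ is a homogeneous polynomial of degree $k$. Define
\begin{align*}
\chi_m(z)=z^{N-1}+\sum_{k=1}^{N-1}\pi(m)^{k-1}p_{k+1}(m)\,z^{N-1-k},
\end{align*}
and let $\rho(m)$ be the largest modulus of its roots. The coefficient with index $k$ is homogeneous of degree $2k$ in $m$, so $\rho(tm)=|t|^2\rho(m)$ for $t\in\C$. For $z\neq0$,
\begin{align}\label{eq:chi}
p\Big(\frac{\pi(m)}{z}\,m\Big)=\pi(m)^2z^{-N}\chi_m(z).
\end{align}

Let $m\in[1,1+\delta]^N$ and $\gamma_i=1/m_i\in[1-\delta,1]$. By~\eqref{eq:chi}, if $z\ne0$ is a root of $\chi_m$, then $-\pi(m)/z$ is a nonzero eigenvalue of $\diag(\gamma)L$. Such an eigenvalue has modulus at least $R_\delta$. Hence $\rho(m)\le3/(2R_\delta)$.

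Now let $\|g\|_\infty\le1$, and put
\begin{align*}
m(\zeta)=\Big(1+\frac\delta2\Big)\zeta\one+\frac\delta4\big(g+\zeta^2\bar g\big).
\end{align*}
For $|\zeta|=1$ we have $m(\zeta)/\zeta\in[1,1+\delta]^N$, so $\rho(m(\zeta))\le3/(2R_\delta)$. The sum of the $n$-th powers of the roots of $\chi_{m(\zeta)}$ is a polynomial in $\zeta$. By the maximum principle, its modulus at $\zeta=0$ is at most $N(3/(2R_\delta))^n$. Since $\limsup_n|\sum_jz_j^n|^{1/n}=\max_j|z_j|$, we get $\rho(\delta g/4)\le3/(2R_\delta)$. By homogeneity,
\begin{align*}
\rho(g)\le K\|g\|_\infty^2\qquad\text{for all }g\in\C^N.
\end{align*}
Finally, if $p(-g)=0$ and $\pi(g)\ne0$, then~\eqref{eq:chi} shows that $-\pi(g)$ is a root of $\chi_{-g}$. Thus $|\pi(g)|\le\rho(g)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:energy}}
Split $Lv$ into the positive and negative parts of its real and imaginary parts. We have $\pi(Lv)=0$, and $\sqrt{\En}$ is a seminorm that vanishes on constants. It therefore suffices to bound $\En(y)$ when $y$ is real and
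\begin{align*}
Ly=f-\pi(f),\qquad \pi(y)=0,\qquad f\in[0,1]^N,\qquad\pi(f)\le\beta .
\end{align*}

Let $t=1/(10K)$ and $|z|\le1$. By Lemma~\ref{lem:diag}, every eigenvalue $\nu$ of $L+tz\diag(f)$ satisfies $|\nu|-t\le K(|\nu|+t)^2$. This excludes $|\nu|=2t$. At $z=0$, the only eigenvalue inside that circle is the simple eigenvalue $0$, because $2t<R_\delta$. Hence for every $|z|\le1$ there is exactly one eigenvalue $t\lambda(z)$ inside it. The function $\lambda$ is analytic, is real for real $z$, and satisfies $|\lambda|\le2$. Gerschgorin's theorem gives $\re\lambda(z)\ge0$ when $\re z\ge0$. The corresponding eigenvector is $\one-tzy+\cdots$, and second-order perturbation gives
\begin{align*}
\lambda(z)=\pi(f)\,z-t\,\En(y)\,z^2+\cdots .
\end{align*}

Write $\mu(w)=\lambda((1-w)/4)=\sum_{n\ge0}a_nw^n$. This function is bounded by $2$ on $|w|\le3$, so the real coefficients $a_n$ satisfy $|a_n|\le2\cdot3^{-n}$. Also
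\begin{align*}
\mu(1)=0,\qquad\mu'(1)=-\pi(f)/4,\qquad\mu''(1)=-t\,\En(y)/8 .
\end{align*}
The function
\begin{align*}
F(\theta)=\frac{\re\mu(e^{\ii\theta})}{1-\cos\theta}
=-\sum_{n\ge1}a_n\frac{1-\cos n\theta}{1-\cos\theta}
=-\sum_{n\ge1}a_n\sum_{|k|<n}(n-|k|)e^{\ii k\theta}
\end{align*}
is nonnegative. Its Fourier coefficients therefore satisfy $|\hat F(k)|\le\hat F(0)=-\mu'(1)\le\beta/4$. The bound on $a_n$ also gives $|\hat F(k)|\le2\cdot3^{-|k|}$. Consequently,
\begin{align*}
\frac{t\,\En(y)}8\le-\mu''(1)-\mu'(1)=F(0)\le\sum_{k\in\mathbb Z}\min\{\beta/4,\ 2\cdot3^{-|k|}\}\le C\beta\log\frac2\beta .
\end{align*}
Since $1/t=10K$, this is the required bound.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\eps\in(0,1/2)$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on $\eps$. For $\eta>0$, let
\begin{align*}
H_\eta=\eta(\eta I+L)^{-1}=\int_0^\infty\eta e^{-\eta t}e^{-tL}\,dt .
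\end{align*}
This matrix is stochastic, preserves $\pi$, and satisfies $I-H_\eta=H_\eta L/\eta=LH_\eta/\eta$.

\emph{Step 1: the worst bottleneck.} For a set $B$, put
\begin{align*}
q_\eta(B)=\sum_{i\in B,\,j\notin B}\pi_i(H_\eta)_{ij}=\tfrac12\|\one_B-H_\eta\one_B\|_1\le\frac{\|L\one_B\|_1}{2\eta}=\frac{Q(B)}\eta .
\end{align*}
Suppose $0<\pi(B)\le1/2$. As $\eta\to0$, $q_\eta(B)$ tends to $\pi(B)\pi(B^c)\ge\pi(B)/2$. So there is a smallest $\eta>0$ with $q_\eta(B)=\pi(B)/4$, which we call $s(B)$. It satisfies $s(B)\le4\Phi(B)$, and $q_\eta(B)\ge\pi(B)/4$ for all $\eta\le s(B)$.

Among these sets, choose $B_*$ to minimize $s(B)\log(\eps^{-8}/\pi(B))$. Write $s=s(B_*)$ and $\beta=\pi(B_*)$. We will prove that
\begin{align}\label{eq:goal}
s\log(\eps^{-8}/\beta)\ge c/K .
\end{align}
This implies $4\Phi(A)\log(\eps^{-8}/\pi(A))\ge c/K$ for every admissible $A$. Since $\pi(A)\le1/2$ and $\eps$ is absolute, \eqref{eq:main} follows.

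\emph{Step 2: no bounded vector is much slower than $s$.} We claim that for all $f\in\C^N$,
\begin{align}\label{eq:weak}
\|f-\pi(f)\|\le\frac{64}s\|Lf\|+6\eps^4\sqrt\beta\,\|f\|_\infty .
\end{align}
The argument is the usual derivation of a weak Poincar\'e inequality from isoperimetry, as in~\cite{RW}. By the choice of $B_*$, we have $s(B)\ge s/2$ whenever $\eps^8\beta\le\pi(B)\le1/2$. Hence
\begin{align*}
q_{s/2}(B)=q_{s/2}(B^c)\ge\tfrac14\big(\pi(B)-\eps^8\beta\big)\qquad\text{whenever }\pi(B)\le1/2 .
\end{align*}

Let $H=H_{s/2}$, and first let $f$ be real. Obtain $F$ from $f$ by subtracting a $\pi$-median, and put $h=F|F|$, so that $|h|\le4\|f\|_\infty^2$. Integration over the level sets of $h$ gives
\begin{align*}
\sum_{i,j}\pi_iH_{ij}|h_i-h_j|=2\int_{\mathbb R}q_{s/2}(\{h>t\})\,dt\ge\tfrac12\big(\|F\|^2-8\eps^8\beta\|f\|_\infty^2\big).
\end{align*}
Since $|h_i-h_j|\le|f_i-f_j|(|F_i|+|F_j|)$, the Cauchy--Schwarz inequality bounds the left side by
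\begin{align*}
2\|F\|\sqrt{2\langle(I-H)f,f\rangle}\le\tfrac14\|F\|^2+8\langle(I-H)f,f\rangle .
\end{align*}
Thus $\|f-\pi(f)\|^2\le\|F\|^2\le32\langle(I-H)f,f\rangle+16\eps^8\beta\|f\|_\infty^2$. For complex $f$, add the inequalities for the real and imaginary parts, and use
\begin{align*}
\re\langle(I-H)f,f\rangle=\re\langle(I-H)f,f-\pi(f)\rangle\le\frac2s\|Lf\|\,\|f-\pi(f)\| .
\end{align*}
Solving the resulting quadratic inequality gives~\eqref{eq:weak}.

\emph{Step 3: an approximate eigenvector with imaginary eigenvalue.} Let $v=H_s\one_{B_*}-\beta$ and $v_t=e^{-tL}v$. Since $Lv=s(\one_{B_*}-H_s\one_{B_*})$, we have for all $t\ge0$
\begin{align*}
\pi(v_t)=0,\quad\|v_t\|_\infty\le1,\quad\|v_t\|^2\le\beta,\quad\|Lv_t\|_\infty\le s,\quad\|Lv_t\|_1\le s\beta/2 .
\end{align*}
In particular $\|Lv_t\|^2\le s^2\beta/2$. Also $\langle v,\one_{B_*}\rangle=3\beta/4-\beta^2\ge\beta/4$, so $\|v\|^2\ge\beta/16$. Lemma~\ref{lem:energy}, applied to $v_t/s$, gives
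\begin{align*}
-\frac d{dt}\|v_t\|^2=2\En(v_t)\le2C_1Ks^2\beta\log(2/\beta).
\end{align*}
If $64C_1Ks\log(2/\beta)>\eps^4$, then~\eqref{eq:goal} holds and we are done. Otherwise,
\begin{align*}
\|v_t\|^2\ge\beta/32\qquad\text{for }0\le t\le\tau:=1/(\eps^4s).
\end{align*}

For real $\omega$, define $w_\omega=\tau^{-1}\int_0^\tau e^{\ii\omega t}v_t\,dt$. Then $\|w_\omega\|_\infty\le1$ and
\begin{align}\label{eq:res}
\|(L-\ii\omega)w_\omega\|=\tau^{-1}\|v-e^{\ii\omega\tau}v_\tau\|\le2\sqrt\beta/\tau .
\end{align}
Plancherel's theorem, whose constant lies between $6$ and $7$, gives
\begin{align*}
\int_{\mathbb R}\|w_\omega\|^2d\omega\ge\frac{3\beta}{16\tau},\qquad\int_{\mathbb R}\|Lw_\omega\|^2d\omega\le\frac{7s^2\beta}{2\tau}.
\end{align*}
By~\eqref{eq:res}, $\omega^2\|w_\omega\|^2\le2\|Lw_\omega\|^2+8\beta/\tau^2$. So the range $|\omega|>10s$ contributes at most $(0.07+1.6\eps^4)\beta/\tau$ to the first integral. For small $\eps$, the range $|\omega|\le10s$ then contributes at least $\beta/(10\tau)$. Fix an $\omega$ in this range with $\|w_\omega\|^2\ge\eps^4\beta/200$, and let $w=w_\omega/\|w_\omega\|$. Then
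\begin{align}\label{eq:w}
\pi(w)=0,\quad\|w\|=1,\quad\|w\|_\infty\le\frac{15}{\eps^2\sqrt\beta},\quad\|(L-\ii\omega)w\|\le30\eps^2s .
\end{align}
Applying~\eqref{eq:weak} to $w$ gives $1\le64|\omega|/s+O(\eps^2)$. For small $\eps$, therefore,
\begin{align}\label{eq:omega}
s/100\le|\omega|\le10s .
\end{align}

\emph{Step 4: the resolvent at this frequency is nearly of rank one.} This step is a quantitative analogue of Wielandt's comparison lemma~\cite{Wie}. Let $\eta=\eps s$. Since $\|LH_\eta f\|\le2\eta\|f\|$, applying~\eqref{eq:weak} to $H_\eta f$ shows that
\begin{align}\label{eq:flat}
\|H_\eta f-\pi(f)\|=O(\eps)\qquad\text{if }\|f\|\le1\text{ and }\|f\|_\infty\le\frac{15}{\eps^2\sqrt\beta}.
\end{align}
Define
\begin{align*}
J=\eta\big((\eta-\ii\omega)I+L\big)^{-1}=\int_0^\infty\eta e^{-\eta t}e^{\ii\omega t}e^{-tL}\,dt .
\end{align*}
Then $|J_{ij}|\le(H_\eta)_{ij}$, so $J$ is a contraction. As $I-J=J(L-\ii\omega)/\eta$, \eqref{eq:w} gives $\|w-Jw\|\le30\eps$. Using~\eqref{eq:flat} with $f=|w|$, we get
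\begin{align*}
1-30\eps\le\|Jw\|\le\big\|H_\eta|w|\big\|\le\pi(|w|)+O(\eps).
\end{align*}
Let $u_i=w_i/|w_i|$, with $u_i=1$ if $w_i=0$. Then $\|u-w\|^2=2-2\pi(|w|)=O(\eps)$, and hence $\|u-Ju\|=O(\eps^{1/2})$.

Put $\tilde J_{ij}=\bar u_iJ_{ij}u_j$. We have
\begin{align*}
\sum_{i,j}\pi_i\big((H_\eta)_{ij}-\re\tilde J_{ij}\big)&=\re\langle u-Ju,u\rangle=O(\eps^{1/2}),\\
|(H_\eta)_{ij}-\tilde J_{ij}|^2&\le2(H_\eta)_{ij}\big((H_\eta)_{ij}-\re\tilde J_{ij}\big).
\end{align*}
By Cauchy--Schwarz, $\sum_{i,j}\pi_i|(H_\eta)_{ij}-\tilde J_{ij}|=O(\eps^{1/4})$. Together with~\eqref{eq:flat}, this gives for small $\eps$
\begin{align}\label{eq:rank}
\|\tilde Jf-\pi(f)\|_1\le1/4\qquad\text{whenever }\|f\|_\infty\le1 .
\end{align}

\emph{Step 5: an exact null vector.} Consider the compact convex set
\begin{align*}
\mathcal C=\{f\in\C^N:\|f\|_\infty\le1,\ \re\pi(f)\ge1/2\}.
\end{align*}
For $f\in\mathcal C$, let $y=\tilde Jf/\pi(f)$ and $\Psi(f)_i=y_i/\max\{1,|y_i|\}$. The projection onto the unit disc is $1$-Lipschitz and fixes $1$. So~\eqref{eq:rank} gives $\|\Psi(f)-1\|_1\le\|y-1\|_1\le1/2$, and the continuous map $\Psi$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $f$, and $f\ne0$. Thus $f=m\,\tilde Jf$ for some vector $m$ with $\|m\|_\infty\le2$.

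Let $x=J(uf)$. Then $uf=mx$, so $x\neq0$. The definition of $J$ gives $(\eta-\ii\omega)x+Lx=\eta\,mx$. In other words, $L-\diag(g)$ is singular for
\begin{align*}
g=\ii\omega+\eta(m-1).
\end{align*}
By~\eqref{eq:omega}, for small $\eps$ we have $|\pi(g)|\ge s/100-3\eps s\ge s/200$ and $\|g\|_\infty\le11s$. Lemma~\ref{lem:diag} now yields $s/200\le121Ks^2$, which proves~\eqref{eq:goal}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:core}}
We use the standard device of deleting a maximal non-expanding set. Let $\phi=c\delta^2R_\delta/\log(1/\alpha)$, with $c$ from Theorem~\ref{thm:main}. Then $Q(Y)\ge\phi\min\{\pi(Y),\pi(Y^c)\}$ whenever this minimum is at least $\alpha$. Put $\bar Q_{ij}=(\pi_iW_{ij}+\pi_jW_{ji})/2$, so that $Q(Y)=\sum_{i\in Y,j\notin Y}\bar Q_{ij}$.

Among the sets with $\pi(Z)\le\alpha$ and $Q(Z)\le\phi\pi(Z)/4$, which include the empty set, choose $Z$ of largest mass. Let $U=Z^c$. We claim that every nonempty $A\subset U$ with $\pi(A)\le\pi(U)/2$ satisfies
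\begin{align*}
\sum_{i\in A,\,j\in U\setminus A}\bar Q_{ij}>\phi\pi(A)/4 .
\end{align*}
Otherwise $Y=Z\cup A$ has $Q(Y)\le\phi\pi(Y)/4$, and so $\pi(Y)>\alpha$ by maximality. Also $\pi(Y)\le(1+\alpha)/2\le5/8$. Hence $\min\{\pi(Y),\pi(Y^c)\}$ is at least $\alpha$ and at least $3\pi(Y)/5$. This gives $Q(Y)\ge3\phi\pi(Y)/5$, a contradiction.

For distinct $i,j\in U$ set $W'_{ij}=\bar Q_{ij}/(2\pi_i)$, and put the remaining weight on the diagonal. This matrix is reversible with the stated Perron vector. Its diagonal entries are at least $1/2$, so its eigenvalues are nonnegative. Its conductance is at least $\phi/8$. Theorem~\ref{thm:known} gives $R(W')\ge\phi^2/128$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:class}}
Necessity is Theorem~\ref{thm:core} with $\alpha=1/4$. Conversely, take reversible weights $W'$ on a subgraph with node set $U$. Let each node outside $U$ put weight $1$ on a neighbor closer to $U$. Under gains $\gamma$, these nodes add only the eigenvalues $1-\gamma_i\in[0,1/2]$. By~\eqref{eq:rev}, the eigenvalue $1$ is simple and the rate is at least $R(W')/2$ for every admissible $\gamma$. The stationary vector is that of $W'$. Now mix this matrix with a sufficiently small multiple of any weight matrix on the whole graph. The result is irreducible. By continuity, and compactness of the set of gains, its robust rate and stationary vector change arbitrarily little.
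\end{proofof}

\begin{proofof}{Lemma~\ref{lem:sep}}
For the planar case we use~\cite[Lemma 2]{LT}. It states that if a planar graph with node masses summing to at most $1$ has a spanning tree of radius $\ell$, then one can remove at most $2\ell+1$ nodes so that every remaining component has mass at most $2/3$.

Let $\ell=\lceil\pi_{\max}^{-1/2}\rceil$, and sort the nodes into levels by their distance from a fixed node. Remove a residue class of levels modulo $\ell$ of mass at most $1/\ell$. At most one of the remaining bands of consecutive levels has mass above $2/3$. If there is one, delete all later levels, contract all earlier levels (if any) to one node of mass zero, and apply the quoted lemma. The total mass removed from $\G$ is at most $1/\ell+(2\ell+1)\pi_{\max}\le6\sqrt{\pi_{\max}}$.

In the geometric case, let $\ell=\lfloor(2\kappa\pi_{\max})^{-1/D}\rfloor$. If $\ell=0$, remove all nodes. Otherwise, for each coordinate, sort the nodes by the integer part of that coordinate modulo $\ell$, and remove a class of mass at most $1/\ell$. An edge changes each integer part by at most $1$. Each remaining component therefore meets at most $\ell^D$ unit cubes, and has mass at most $1/2$. The mass removed is at most $D/\ell\le4D(\kappa\pi_{\max})^{1/D}$.
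\end{proofof}

\begin{proofof}{Theorem~\ref{thm:trade}}
Take $Z$ from Lemma~\ref{lem:sep}. It suffices to show that $\delta^2R_\delta\le C\pi(Z)$, which is trivial if $\pi(Z)>1/2$. Otherwise, some union $A$ of components of $\G-Z$ has mass in $[1/3,2/3]$: either a single component does, or components can be added one at a time. All flow out of $A$ enters $Z$, so $Q(A^c)=Q(A)\le\pi(Z)$. Now apply Theorem~\ref{thm:main} to the lighter of $A$ and $A^c$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:leader}}
For any node $o$ and $t>0$, let $V>0$ be the eigenvector for $S_o(t)$. Multiplying the eigenvalue equation by $\pi$ gives
\begin{align}\label{eq:mass}
S_o(t)\,\pi(V)=t\,\pi_oV_o,
\end{align}
so $0<S_o(t)\le t$. Lemma~\ref{lem:diag} with $g=S_o(t)-te_o$ then gives $S_o(t)\ge t\pi_o-Kt^2$. Choose $o$ with $\pi_o=\pi_{\max}$, and $t=\pi_{\max}/(2K)\le1$. This yields $S\ge\pi_{\max}^2/(4K)$, which is the first claim.

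Now let $o$ be a leader, take $t=1$, and normalize $V_o=1$. The eigenvalue equation reads
\begin{align}\label{eq:drift}
WV=(1-S)V+e_o .
\end{align}
In particular $S<1$, and every $i\neq o$ has a neighbor $j$ with $V_j\le(1-S)V_i$. A sequence of such steps strictly decreases $V$, so it must end at $o$. Hence
\begin{align}\label{eq:V}
V_i\ge(1-S)^{-d(i,o)}\ge1 .
\end{align}
By~\eqref{eq:mass}, $\pi_o=S\pi(V)\ge S$ and $\pi(V)\le1/S$. Markov's inequality and~\eqref{eq:V} give~\eqref{eq:loc}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:char}}
If (i) holds, Theorem~\ref{thm:trade} bounds $\pi_{\max}$ away from $0$, and Lemma~\ref{lem:leader} gives (ii). If (iii) holds, taking $W(k)=W$ and constant gains gives (i).

For (ii)$\Rightarrow$(iii) we adapt the weighted seminorm argument of Hairer and Mattingly~\cite{HM}. Let $S\ge S_0>0$ over the family, and set $\theta=S_0/2$ and $a=S_0/4$. Let $o$ and $V$ be as in~\eqref{eq:drift}. Each matrix $P(k)=I-\diag(\gamma(k))(I-W(k))$ is stochastic and satisfies
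\begin{align*}
P(k)V\le(1-a)V+2e_o,\qquad P_{oo}(k)\ge b/2 .
\end{align*}
Choose $n$ with $(1+8/a)(1-a)^n\le1/2$, and put $h=(b/2)^n$ and $\xi=ha/8$.

A product $F$ of $n$ consecutive matrices $P(k)$ is the $n$-step kernel of a time-inhomogeneous Markov chain, and $FV\le(1-a)^nV+2/a$. Since $V\ge1$, this chain, started at $i$, avoids $o$ at all times $0,\dots,n$ with probability at most $(1-a)^nV_i$. After reaching $o$, it stays there until time $n$ with probability at least $h$. Therefore $F_{io}\ge h(1-(1-a)^nV_i)$. It follows that rows $i$ and $j$ of $F$ have a coupling $(X,Y)$ with
\begin{align*}
\Pr(X\ne Y)\le1-h+h(1-a)^n(V_i+V_j).
\end{align*}

Define the seminorm $|x|_*=\max_{i,j}|x_i-x_j|/(1+\xi(V_i+V_j))$. Then
\begin{align*}
|(Fx)_i-(Fx)_j|&\le|x|_*\Big(\Pr(X\neq Y)+\xi\big((FV)_i+(FV)_j\big)\Big)\\
&\le|x|_*\Big(1-h+\frac{4\xi}a+(h+\xi)(1-a)^n(V_i+V_j)\Big)\\
&\le\Big(1-\frac h2\Big)|x|_*\big(1+\xi(V_i+V_j)\big).
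\end{align*}
So $|x(k)|_*$ contracts by the factor $1-h/2$ every $n$ steps. For each fixed $W$, this seminorm is equivalent to $\max_{i,j}|x_i-x_j|$. Hence (iii) holds with $r=1-(1-h/2)^{1/n}$, which depends only on $S_0$ and $b$.
\end{proofof}

\end{document}
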